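\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dst}{d_{\mathsf{st}}}
\newcommand{\PB}{P_{\mathsf{B}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\ty}{\underline{\bm{i}}}

\begin{document}
\title{Optimal Error Floor Exponents of Generalized Product Codes under Miscorrection-Free Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the choice of interleaver can lower the error floor of a generalized product code (GPC), for iterative erasure decoding or miscorrection-free error decoding with components of correction capability $t$. For any bounded variable node degree distribution (without degree 2 if $t=1$), we find the largest attainable size of the smallest stall pattern up to a subpolynomial factor. The factor is polylogarithmic if $t\ge2$ and all degrees are at least 3. The converse is a Moore bound for subhypergraphs of minimum degree $t+1$. Now let the component length be $\Theta(n)$ and the block length $\Theta(n^2)$, and fix a degree distribution with smallest degree $r$. Let the channel parameter be $c/n$, with $c$ below the decoding evolution threshold. If $(r-2)t\ge2$, the best block error probability is $\exp(-n^{\theta+o(1)})$ with $\theta=\frac{(r-2)t-2}{(r-1)t-1}$. Otherwise, no interleaver makes it decay faster than polynomially.
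\end{abstract}

\section{Introduction}
Product codes (PCs)~\cite{elias} and their spatially-coupled relatives, such as staircase codes~\cite{smith} and zipper codes~\cite{zipper}, are used where very low error rates must be reached with simple algebraic component decoders. In their Tanner graphs~\cite{tanner}, all variable nodes (VNs) have degree 2. Recent generalized product codes (GPCs) raise the degree of some or all VNs~\cite{sukmadji,shehadeh,miao}, largely in order to lower the error floor.

The waterfall region of these codes is described by decoding evolution (DE), developed for degree 2 in~\cite{justesen,hager} and for irregular degree distributions by Miao \emph{et al.}~\cite{miao}. The floor is caused by \emph{stall patterns}, i.e., sets of bits that meet every component code in either zero or more than $t$ positions. DE does not see them. Lower floors at higher degree were observed in~\cite{miao}, where a systematic analysis for irregular GPCs was left open. For degree $r$ and Tanner graphs without 4-cycles, stall patterns have at least $rt+1$ bits~\cite{shehadeh}. This does not tell a designer how large they can be made at a given block length.

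Two lines of work in extremal combinatorics bear on this question. The first concerns $t=1$. Even covers are then stall patterns, and their size is controlled by the hypergraph Moore bound. It was conjectured by Feige~\cite{feige}, proved up to logarithms in~\cite{gkm}, and made sharp in~\cite{bandeira,schmidhuber}. The second concerns small dense subgraphs. For graphs, i.e., degree 2, average degree was settled in~\cite{jst}, and minimum degree is treated in~\cite{janzer} and recently in~\cite{hunter}. For hypergraphs, Kuang and Wang~\cite{kuang} treat average degree. A stall pattern needs \emph{minimum} degree $t+1$, and peeling guarantees this only from more than $t$ hyperedges per vertex. Even an optimal average-degree bound therefore gives the wrong exponent, e.g., $n^{2/5}$ instead of $n^{1/5}$ for $r=t=3$ and block length $\Theta(n^2)$.

In this work, we obtain the correct exponent for all $r$ and $t$. We show that a GPC with $N$ component codes and $M_r$ VNs of degree $r$, where $(r,t)\ne(2,1)$ and $M_r>tN$, has a stall pattern of size at most
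\[
\max\Bigl\{1,\;N\,(N/M_r)^{\frac{t+1}{(r-1)t-1}}\Bigr\}\cdot N^{o(1)},
\]
whatever its interleaver. For $r\ge3$ and $t\ge2$, the factor $N^{o(1)}$ is polylogarithmic. This range is our contribution. The cases $r=2$ and $t=1$ come out of the same proof, and we claim no novelty for them. A standard random construction matches the bound. We deduce the optimal floor exponent and show that it is attained without lowering the DE threshold. As in~\cite{miao}, miscorrections are excluded throughout.

The proof repeatedly overlays partial patterns that agree on some vertices. This is related to the list merging of~\cite{bkw,wagner} and to the gluing of rooted trees in~\cite{bukh,jst}. Overlaps between patterns are handled with the spread lemma from the theory of sunflowers~\cite{alwz,fknp}.

\textbf{Notation}: We write $[N]=\{1,\ldots,N\}$ and $\Psi_{\ge t}(x)=\mathbb{P}(\mathsf{Po}(x)\ge t)$. Logarithms are natural unless a base is given. For a set $S$ of hyperedges, $\deg_S(v)$ counts the members of $S$ containing $v$, and $V(S)=\{v:\deg_S(v)>0\}$. A $q$-random subset contains each element independently with probability $q$. The parameters $t$ and $\rmax$ are fixed.

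\section{GPCs and Stall Patterns}
\begin{definition}
A \emph{GPC} has $N$ check nodes (CNs), one for each component code, and $M_r$ VNs of degree $r$ for $2\le r\le\rmax$. A VN of degree $r$ is attached to $r$ distinct CNs. The choice of all attachments is the \emph{interleaver}. We view the CNs as the vertices and the VNs as the hyperedges, or briefly \emph{edges}, of a hypergraph. Parallel edges are allowed.\hfill$\triangle$
\end{definition}

Each bit is erased independently with probability $p$. A CN recovers its erased bits if there are at most $t$ of them, and otherwise does nothing. The same process describes miscorrection-free decoding on a binary symmetric channel with cross-over probability $p$. We put $s=t+1$.

\begin{definition}
A \emph{stall pattern} is a nonempty edge set $S$ with $\deg_S(v)\ge s$ for all $v\in V(S)$. The \emph{stall distance} $\dst$ is the size of a smallest stall pattern.\hfill$\triangle$
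\end{definition}

No decoding schedule recovers a bit of an erased stall pattern. If decoding runs until no CN can act, the remaining erasures, if any, form a stall pattern. Hence, the block error probability $\PB$ is the probability that some stall pattern is erased, and
\begin{equation}\label{eq:PB}
\PB\ge p^{\dst}.
\end{equation}
Each CN recovers at most $t$ bits in total. Therefore, any $tN+1$ edges contain a stall pattern.

\begin{example}\label{ex:linear}
Consider a block of degree $r$ bits indexed by $\mathbb{Z}_\omega^2$ with $\omega>t$. Let the $i$th CN of a bit be determined by a linear form that vanishes on an element $g_i$ of order $\omega$. Then $\{\sum_{i=1}^r j_ig_i:0\le j_i\le t\}$ is a stall pattern, so $\dst\le(t+1)^r$ for all $\omega$. This covers 2D PCs, staircase codes, and the degree 3 extended staircase code of~\cite{miao}.
\end{example}

\begin{definition}
Let $\alpha_r=r-r/s$. For $(r,t)\ne(2,1)$, we have $\alpha_r>1$ and define
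\begin{equation}\label{eq:wr}
w_r=N\,(N/M_r)^{1/(\alpha_r-1)},
\end{equation}
with $w_r=\infty$ if $M_r=0$. Note that $\frac1{\alpha_r-1}=\frac{t+1}{(r-1)t-1}$.\hfill$\triangle$
\end{definition}

\section{Small Stall Patterns in Hypergraphs}\label{sec:moore}
In this section, we derive Theorem~\ref{thm:moore}, which finds a small stall pattern in every sufficiently dense hypergraph. Fix $r,s\ge2$ and an $r$-uniform hypergraph with vertex set $[N]$ and $m$ edges. Let $1\le\ell\le N/2$ be an integer, and put $\lambda=N/\ell$ and $\alpha=\alpha_r$. Constants denoted by $C$ depend only on $r$ and $s$ and may change from line to line.

We build large families of edge sets that are stall patterns except at some marked places, called sites. Specifying a vertex costs a factor of about $\lambda$, and we charge $\lambda^{1/s}$ for each missing incidence. At this price, edges can be added and sets can be overlaid with little loss. One kind of overlay also doubles the surplus per site. Once the surplus pays for specifying all marked vertices, a last overlay gives a stall pattern.

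\subsection{Counting Tools}
Since $\lambda\ge2$, the number of multisets of $a$ vertices is
\begin{equation}\label{eq:multi}
\binom{N+a-1}{a}\le\lambda^a(1-1/\lambda)^{-N}\le\lambda^ae^{2\ell}.
\end{equation}
A nonempty set family $\cG$ is \emph{$K$-spread} if every set $Y$ is contained in at most $K^{-|Y|}|\cG|$ of its members. We use the spread lemma~\cite{fknp} (see also~\cite{alwz}) in the following form. There is an absolute constant $K_0$ such that, if $\cG$ is $K$-spread, its members have size at most $k$, and $K_0\log(2k)/K\le q\le1$, then a $q$-random subset of the ground set contains a member of $\cG$ with probability at least $1/2$.

\begin{lemma}\label{lem:petals}
There is a constant $C_1=C_1(s)$ with the following property. Let $k\ge1$, let $\cG$ be a nonempty family of $j$-element sets with $j\le k$, and let $K\ge C_1\log(2k)$. Then there is a set $Z$ for which at least
\[
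\bigl(|\cG|\,K^{-|Z|}\,C_1^{-k}\bigr)^s
\]
tuples $(P_1,\ldots,P_s)$ have $Z,P_1,\ldots,P_s$ pairwise disjoint and $Z\cup P_i\in\cG$ for all $i$. If $|\cG|>K^j$, then $|Z|<j$.
\end{lemma}
\begin{proof}
Choose $Z$ to maximize $K^{|Z|}\,|\{G\in\cG:Z\subseteq G\}|$, and let $\cG'=\{G\setminus Z:Z\subseteq G\in\cG\}$. By maximality, $\cG'$ is $K$-spread and $K^{|Z|}|\cG'|\ge|\cG|$. If $|Z|=j$, then $|\cG'|=1$, which proves the last claim.

Let $R_1,R_2$ be independent $q$-random sets, where $1-(1-q)^2=1/s$. Then $q\ge1/(2s)$. Put $\tau=q^k/(8s)$. Call a set \emph{poor} if it contains fewer than $\tau|\cG'|$ members of $\cG'$. Call $G\in\cG'$ \emph{bad} if $G\cup R_2$ is poor with probability greater than $1/(4s)$. Counting the members contained in $R_2$ on the event that $R_2$ is poor gives
\[
\tau|\cG'|\ge\sum_{G\in\cG'}q^{|G|}\,\mathbb{P}(G\cup R_2\text{ is poor}).
\]
Hence, at most half of the members are bad, and the others form a $K/2$-spread family. We may assume that $R_1$ contains $h=\lceil\log_2(4s)\rceil$ independent $(q/h)$-random sets. For large $C_1$, the spread lemma shows that $R_1$ contains a member that is not bad with probability at least $1-1/(4s)$. Thus, the $(1/s)$-random set $R_1\cup R_2$ is poor with probability at most $1/(2s)$.

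It follows that the ground set has a partition into $s$ classes, none of them poor. Choosing $P_i\in\cG'$ inside the $i$th class gives at least $(\tau|\cG'|)^s$ tuples.
\end{proof}

\subsection{Configurations}
\begin{definition}
A \emph{site} of an edge set $S$ has one of two forms.
\begin{enumerate}
\item[(1)] A \emph{simple} site $(e,y,d,\Lambda)$ consists of an edge $e\in S$, an \emph{anchor} $y\in e$ with \emph{deficit} $d\in[s-1]$, and a set $\Lambda\subseteq e\setminus\{y\}$ of \emph{leaves}.
\item[(2)] A \emph{double} site $(e_1,e_2,y,x_1,x_2)$, used only for $r,s\ge3$, consists of distinct edges $e_1,e_2\in S$, an anchor $y\in e_1\cap e_2$ with deficit $s-2$, and leaves $x_i\in e_i\setminus\{y\}$.
\end{enumerate}
Every leaf has deficit $s-1$. Anchors and leaves are called \emph{marks}. A \emph{configuration} $X$ is an edge set $S$ with a list of sites such that each $v\in V(S)$ with $\deg_S(v)<s$ carries a mark of deficit at least $s-\deg_S(v)$. A vertex may carry several marks, and marks may be superfluous.\hfill$\triangle$
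\end{definition}

Let $b(X)$ be the number of sites of $X$, and let $\delta(X)$ be the sum of the deficits of all its marks. For parameters $K,\mu\ge1$, the \emph{weight} of $X$ is
\begin{equation}\label{eq:weight}
W_\mu(X)=K^{-|S|}\,\lambda^{-\delta(X)/s}\,\mu^{-b(X)}.
\end{equation}
A \emph{family} $\cF$ is a set of configurations with distinct edge sets, and $W_\mu(\cF)$ is the sum of their weights. If a construction yields the same edge set several times, we keep a heaviest configuration. A family is \emph{$(k,b)$-bounded} if its members have at most $k$ edges and at most $b$ sites. We always have $k\ge\max\{b,\ell\}$ and $K\ge C_1\log(2k)$.

A family is \emph{uniform} if two conditions hold. First, its members agree in $|S|$, $b(X)$, $\delta(X)$, and the number of sites that have a leaf. Second, each vertex $v$ has the same degree in all members with $v\in V(S)$.

Every $(k,b)$-bounded family has a uniform subfamily that carries a fraction $C^{-k}$ of its weight. Indeed, the four numbers take at most $C^k$ values jointly. For the degrees, draw independent labels $g(v)$ with $\mathbb{P}(g(v)=d)=2^{-d}$ for $d\ge1$. A given $S$ satisfies $\deg_S=g$ on $V(S)$ with probability $2^{-r|S|}$, so some labeling retains a fraction $2^{-rk}$ of the weight.

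Uniformity is used as follows. Let $Z,P_1,\ldots,P_s$ be pairwise disjoint. Suppose that each $Z\cup P_i$ is the edge set of a member of a uniform family and that each vertex of $U$ lies in every $V(Z\cup P_i)$. Then, with $S'=P_1\cup\cdots\cup P_s$,
\begin{equation}\label{eq:overlay}
\deg_{S'}(v)=0\text{ or }\deg_{S'}(v)\ge s\quad\text{for all }v\in U\cup V(Z).
\end{equation}
This holds because all $P_i$ have the same degree at $v\in V(Z)$, and every $P_i$ has an edge at $v\in U\setminus V(Z)$.

\subsection{Operations on Families}
We first set aside edges for later use. Repeatedly delete vertices of degree less than $m/(2N)$, together with their edges. At least $m/2$ edges remain, and we work only with these. Any $u$ remaining vertices meet at least $um/(2rN)$ edges. By Hall's theorem, each remaining vertex can be made the \emph{owner} of $\lfloor m/(2rN)\rfloor$ of its edges, with no edge owned twice. At least $m/4$ edges have no owner and are called \emph{free}.

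For an integer $Q$ chosen below, we form $s(Q+1)$ disjoint \emph{batches}. Each contains
\[
n_0=\bigl\lfloor m/(2rs(Q+1)N)\bigr\rfloor
\]
owned edges of every remaining vertex. We assume that
\begin{equation}\label{eq:n0}
n_0\ge\nu K\lambda^{\alpha-1}\quad\text{for some }\nu\ge1.
\end{equation}

\begin{lemma}[Extending]\label{lem:extend}
Let $\cF$ be $(k,b)$-bounded, with simple sites only and no leaves. Suppose that some batch is not used by $\cF$. Each of the following operations gives a $(k+b,b)$-bounded family $\cF'$ with simple sites only.
\begin{enumerate}
\item[(1)] \emph{Filling} lowers all anchor deficits $d\ge2$ by one and satisfies $W_\mu(\cF')\ge W_\mu(\cF)$.
\item[(2)] If all anchor deficits are 1, \emph{moving} produces sites with anchor deficit $s-1$ and $r-2$ leaves and satisfies $W_{\mu\nu}(\cF')\ge W_\mu(\cF)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among sites with the same anchor, keep only one of largest deficit. This cannot decrease the weight.

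For filling, consider each site with anchor $y$ and deficit $d\ge2$. Add one of the $n_0$ edges $f$ that $y$ owns in the unused batch, and replace the site by $(f,y,d-1,f\setminus\{y\})$. For moving, add such an edge at every anchor $y$. The new site is $(f,y',s-1,f\setminus\{y,y'\})$, where $y'$ is the smallest vertex of $f\setminus\{y\}$. Vertex $y$ then has degree at least $s$.

In both cases we obtain configurations. Distinct members and choices give distinct edge sets, as the batch was unused and owners are unique. Each added edge raises $\delta$ by $(r-1)(s-1)-1=s(\alpha-1)$. Summing over its $n_0$ choices multiplies the weight by $n_0/(K\lambda^{\alpha-1})\ge\nu$.
\end{proof}

The next operation removes one leaf from every site that has one. In a simple site, we \emph{select} the smallest leaf, if any, and its edge $e$. In a double site, we select $x_1$ and $e_1$.

\begin{lemma}[Closing]\label{lem:close}
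From a $(k,b)$-bounded family $\cF$, one obtains an $(sk,sb)$-bounded family $\cF'$ with
\[
W_\mu(\cF')\ge C^{-k}\,W_\mu(\cF)^s.
\]
Every site of $\cF'$ is simple. It is either a simple site of $\cF$ with its selected leaf (if any) removed, or it comes from a double site and has at most one leaf.
\end{lemma}
\begin{proof}
We may assume that $\cF$ is uniform. Its members then have a common weight $\xi$ and a common number $a$ of selected leaves. Let $\cF_U$ consist of the members whose selected leaves form the multiset $U$. For each nonempty $\cF_U$, apply Lemma~\ref{lem:petals} to the edge sets. This gives a set $Z=Z_U$ and a collection of tuples.

Fix $U$ and a tuple. Let $X_i$ be the member with edge set $Z\cup P_i$, and let $S'=P_1\cup\cdots\cup P_s$. We equip $S'$ with the sites of all $X_i$, modified as follows.
\begin{itemize}
\item A simple site is discarded if its edge lies in $Z$. Otherwise, it loses its selected leaf, if it has one.
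\item A double site with $e_2\in Z$ is discarded.
\item A double site with $e_2\notin Z$ becomes $(e_2,y,s-2,\{x_2\})$ if $e_1\notin Z$, and $(e_2,x_2,s-1,\emptyset)$ if $e_1\in Z$.
\end{itemize}
Every mark that disappears lies on $U\cup V(Z)$, where no mark is needed by~\eqref{eq:overlay}. Any other vertex of $V(P_i)$ keeps its edges and marks from $X_i$. Hence, we obtain a configuration $X'$.

Let $z_i$ be the number of sites of $X_i$ whose selected edge lies in $Z$, and let $z=\min_iz_i$. All selected leaves disappear, and these $z_i$ sites also lose their old anchor, whose deficit is at least 1. Thus, $\delta(X')\le s\delta(X_1)-s(s-1)a-sz$. Since $|S'|=s(|Z\cup P_1|-|Z|)$ and $b(X')\le sb(X_1)$,
\begin{equation}\label{eq:gain}
W_\mu(X')\ge\xi^s\,K^{s|Z_U|}\,\lambda^{(s-1)a+z}.
\end{equation}

Next, we bound how often a given $S'$ arises with a given $z$. There are at most $s^{sk}$ ways to split $S'$ into $P_1,\ldots,P_s$. The multiset $U$ consists of $a-z$ vertices of $V(S')$ and $z$ further vertices. By~\eqref{eq:multi}, it has at most $2^{(rs+1)k}\lambda^ze^{2\ell}$ possible values, and it determines $Z_U$. So $S'$ arises at most $C^k\lambda^z$ times. The factor $\lambda^z$ cancels the one in~\eqref{eq:gain}, and $z$ takes at most $k+1$ values. Summing over all tuples, we get
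\begin{align*}
W_\mu(\cF')&\ge C^{-k}\xi^s\lambda^{(s-1)a}\sum_U K^{s|Z_U|}\bigl(|\cF_U|K^{-|Z_U|}\bigr)^s\\
&=C^{-k}\xi^s\lambda^{(s-1)a}\sum_U|\cF_U|^s.
\end{align*}
By~\eqref{eq:multi} and H\"older's inequality, the last sum is at least $|\cF|^s(\lambda^ae^{2\ell})^{1-s}$. The claim follows since $\ell\le k$.
\end{proof}

Two cancellations are essential in this proof. Removing the common part $Z$ repays the factor $K^{|Z|}$ lost in Lemma~\ref{lem:petals}. It can also erase the identity of a selected leaf, at a cost of $\lambda$. In that case, however, an anchor disappears from each of the $s$ copies, and each anchor was charged at least $\lambda^{1/s}$.

\begin{lemma}[Merging]\label{lem:merge}
Let $r,s\ge3$ and let $\cF$ be $(k,b)$-bounded. Suppose that all sites are simple, with anchor deficit $s-1$ and exactly one leaf, and that each site is determined by its edge. Then there is a $(2k,b)$-bounded family $\cF'$, whose simple sites have one leaf, with
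\[
W_{\mu^2}(\cF')\ge C^{-k}\,W_\mu(\cF)^2.
\]
\end{lemma}
\begin{proof}
We may assume that $\cF$ is uniform, with common weight $\xi$ and $a$ sites per member. By~\eqref{eq:multi} and the Cauchy--Schwarz inequality, at least $|\cF|^2\lambda^{-a}e^{-2\ell}$ ordered pairs of members have the same multiset of anchors.

For such a pair, take the union of the two edge sets and match the sites according to their anchors. Two matched sites with the same edge are equal, and we keep one. Two matched sites with different edges are combined into a double site. This is allowed because their anchor now has degree at least 2.

The result is a configuration with $a$ sites. Each site has total deficit at most $3s-4=2\cdot2(s-1)-s$. Its weight with parameter $\mu^2$ is therefore at least $\xi^2\lambda^a$. Each union arises from at most $3^{2k}$ pairs.
\end{proof}

\subsection{The Recursion}
A family is \emph{clean} if all its sites are simple, have no leaves, and have anchor deficit 1. Every family can be cleaned by a fixed sequence of operations. First, close $r-1$ times, which removes all leaves. Then repeat the following $s-2$ times: fill, and close $r-1$ times.

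We start from all sets of $\ell$ free edges. Each edge is a simple site with anchor deficit $s-1$ and $r-1$ leaves, so its total deficit is $s\alpha$. This family is $(\ell,\ell)$-bounded. For $\mu\le2$ and $m\ge4\ell$, its weight is at least
\begin{equation}\label{eq:start}
\bigl(m/(8K\ell\lambda^\alpha)\bigr)^\ell.
\end{equation}
We clean it and then run $Q$ rounds in one of two ways.
\begin{enumerate}
\item[(a)] For $r,s\ge3$, start with $\mu=2$, and take $\nu=1$ and $Q=\lceil\log_2\log_2N\rceil$. In each round, move, close $r-3$ times, merge, and clean.
\item[(b)] For any $r,s\ge2$ and $\varepsilon>0$, start with $\mu=1$, and take $\nu=N^{\varepsilon/2}$ and $Q=\lceil2/\varepsilon\rceil$. In each round, move and clean.
\end{enumerate}
Lemma~\ref{lem:merge} applies in (a). Just before merging, the anchor and the leaf of a site on edge $f$ are the smallest and the largest vertex of $f$ other than its owner. In both cases, there are enough batches, the number of operations is $T\le C(Q+1)$, and the final family is clean with $\mu\ge N\ge\lambda$.

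To track the sizes, let $\sigma$ start at $\ell$ and be multiplied by $s$ at each closing and by 2 at each merging. These two operations preserve $k/\sigma$, and an extension increases it by $b/\sigma$. In (a), we have $b/\sigma=2^{-i}$ after $i$ mergings, and at most $s-1$ extensions occur for each $i$. Thus, $k\le\rho\sigma$ throughout, with $\rho=2s$. In (b), the same holds with $\rho=1+s(Q+1)$. We may therefore take
\[
K=C_1\log(2\rho s^T\ell).
\]

By Lemmas~\ref{lem:extend}--\ref{lem:merge}, each operation decreases $\sigma^{-1}\log W_\mu(\cF)$ by at most $C\rho$, where $\mu$ is the current parameter. Hence, for any constant $C_2$, there is a constant $C_3$ such that
\begin{equation}\label{eq:cond}
m\ge e^{C_3\rho(T+1)}\,K\ell\lambda^\alpha
\end{equation}
and~\eqref{eq:start} imply $W_\mu(\cF)>C_2^k$ for the final family.

It remains to extract a stall pattern. Pass to a uniform subfamily of the final family, with $j$ edges and $a$ sites per member. As $\mu\ge\lambda$, each member has weight at most $K^{-j}\lambda^{-a}$. By~\eqref{eq:multi}, if $C_2$ is large enough, more than $K^j$ members have the same multiset $U$ of anchors. Lemma~\ref{lem:petals} gives $Z$ and nonempty sets $P_1,\ldots,P_s$ for these members. Their union $S'=P_1\cup\cdots\cup P_s$ is a stall pattern. Indeed, \eqref{eq:overlay} covers $U\cup V(Z)$, and every other vertex of $V(P_i)$ is unmarked and has at least $s$ edges in $P_i$. Moreover, $|S'|\le\rho s^{T+1}\ell$.

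In (a), $\rho$ is constant, $T=O(\log\log N)$, and $K=O(\log N)$. So \eqref{eq:n0} and \eqref{eq:cond} hold once $m\ge\ell\lambda^\alpha(\log N)^C$. In (b), $\rho$ and $T$ depend only on $r,s,\varepsilon$, and $K=O(\log N)$. Both conditions then hold for large $N$ once $m\ge\ell\lambda^\alpha N^\varepsilon$. We have proved Theorem~\ref{thm:moore}.

\begin{theorem}\label{thm:moore}
Consider an $r$-uniform hypergraph with $N$ vertices and $m$ edges, and an integer $1\le\ell\le N/2$.
\begin{enumerate}
\item[(a)] For $r,s\ge3$, there is $C=C(r,s)$ such that the following holds for all large $N$. If
\[
m\ge\ell\,(N/\ell)^{r-r/s}(\log N)^C,
\]
then there is a nonempty subhypergraph of minimum degree at least $s$ with at most $\ell(\log N)^C$ edges.
\item[(b)] For $r,s\ge2$ and $\varepsilon>0$, there is $C=C(r,s,\varepsilon)$ such that the following holds for all large $N$. If $m\ge\ell\,(N/\ell)^{r-r/s}N^\varepsilon$, then there is such a subhypergraph with at most $C\ell$ edges.
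\end{enumerate}
\end{theorem}

\section{Stall Distance of Irregular GPCs}\label{sec:irregular}
We now turn to mixed degrees. Assume that $\sum_rM_r>tN$, and that $M_2=0$ if $t=1$. Sums and minima over $r$ run over the degrees with $M_r>0$. Put $w=\max\{1,\min_rw_r\}$, and note that $w=O(N)$.

For the converse, let $r$ attain the minimum. By~\eqref{eq:wr},
\[
\frac{M_r}{\ell\,(N/\ell)^{\alpha_r}}=(\ell/w_r)^{\alpha_r-1}.
\]
We apply Theorem~\ref{thm:moore} to the degree $r$ VNs. In part (a), we take $\ell=\lceil w_r(\log N)^{C/(\alpha_r-1)}\rceil$. In part (b), we take $\ell=\lceil w_rN^{\varepsilon/2}\rceil$ and replace $\varepsilon$ by $\varepsilon(\alpha_r-1)/2$. If this $\ell$ exceeds $N/2$, we use $\dst\le tN+1$ instead.

For achievability, we use a first-moment argument in the manner of Gallager~\cite{gallager}. Let the VNs choose their CNs independently. Suppose that, for every set $U$ of CNs, a degree $r$ VN falls entirely into $U$ with probability at most $(C_0|U|/N)^r$. Uniform choices satisfy this with $C_0=1$.

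Consider $j\le N/\rmax$ VNs with total degree $D$. If they form a stall pattern, they fall into some set of $u=\lfloor D/s\rfloor$ CNs. This has probability at most
\[
\binom Nu\Bigl(\frac{C_0u}N\Bigr)^D\le(eC_0)^D\Bigl(\frac{\rmax j}N\Bigr)^{D-D/s}.
\]
The right-hand side is at most a product of one factor $C(j/N)^{\alpha_r}$ for each VN of degree $r$. We sum over all sets of $j$ VNs and use $j!\ge(j/e)^j$. The expected number $E_j$ of stall patterns of size $j$ then satisfies
\begin{equation}\label{eq:first}
E_j\le\Bigl(C\sum_r\frac{M_r}{j}\Bigl(\frac jN\Bigr)^{\alpha_r}\Bigr)^j=\Bigl(C\sum_r\Bigl(\frac j{w_r}\Bigr)^{\alpha_r-1}\Bigr)^j.
\end{equation}
For a small constant $\eta>0$, we get $E_j\le4^{-j}$ whenever $1\le j\le\eta w$. With probability at least $2/3$, there is thus no stall pattern of size at most $\eta w$. Together, the two directions give Theorem~\ref{thm:distance}.

\begin{theorem}\label{thm:distance}
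Let $\sum_rM_r>tN$, with $M_2=0$ if $t=1$. Let $\dst^\star$ be the largest stall distance over all interleavers, and let $w=\max\{1,\min_rw_r\}$. There are $\eta,C>0$, depending only on $t$ and $\rmax$, such that for every $\varepsilon>0$ and all large $N$,
\[
\eta\,w\le\dst^\star\le w\,N^\varepsilon.
\]
If $t\ge2$ and the minimum is attained at some $r\ge3$, then $\dst^\star\le w\,(\log N)^C$.
\end{theorem}

\section{Applications to the Error Floor}
\subsection{Block Error Probability}
We use the description of GPCs by positions from~\cite{miao}. Let $n\to\infty$ and $N=\Theta(n^\beta)$ for a fixed $\beta>0$. The CNs are split into a fixed number of positions, whose sizes $N_i$ are fixed positive fractions of $N$. The \emph{type} $\ty$ of a VN is the multiset of the positions of its CNs. There are $m_{\ty}=a_{\ty}\,nN$ VNs of type $\ty$, with fixed $a_{\ty}\ge0$ and rounding ignored.

The entry $A_{i,\ty\setminus i}$ of the connection tensor is the average number of type $\ty$ VNs at a CN in position $i$. It is a fixed multiple of $n$. For $p=c/n$ with fixed $c>0$, the DE of~\cite{miao} is
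\begin{equation}\label{eq:DE}
x_i^{(h+1)}=\Psi_{\ge t}\Bigl(p\sum_{\ty\ni i}A_{i,\ty\setminus i}\prod_{i'\in\ty\setminus i}x_{i'}^{(h)}\Bigr),
\end{equation}
with $x_i^{(0)}=1$. Let $c^\star$ be the supremum of all $c$ for which every $x_i^{(h)}$ tends to zero. Let $r$ be the smallest degree with a nonzero fraction of VNs, and put
\begin{equation}\label{eq:theta}
\theta=\beta-\frac{t+1}{(r-1)t-1},
\end{equation}
with $\theta=-\infty$ for $(r,t)=(2,1)$. For finite $\theta$, the smallest of the numbers~\eqref{eq:wr} is $w_r=\Theta(n^\theta)$ when $n$ is large.

\begin{theorem}\label{thm:floor}
In the setting above, the following hold for large $n$.
\begin{enumerate}
\item[(1)] For every interleaver and every fixed $c>0$, we have $\PB\ge n^{-O(1)}$ if $\theta<0$, and $\PB\ge\exp(-n^{\theta+o(1)})$ if $\theta\ge0$. If $\theta\ge0$, $r\ge3$, and $t\ge2$, then
\[
\PB\ge\exp\bigl(-n^\theta(\log n)^{O(1)}\bigr).
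\]
\item[(2)] Let $\theta\ge0$ and $c<c^\star$. There is a GPC whose CN degrees match the connection tensors up to a factor $1+o(1)$ and for which
\[
\PB\le\begin{cases}\exp\bigl(-\Omega(n^\theta\log n)\bigr),&\theta>0,\\[2pt] \exp\bigl(-\Omega(\log^2n/\log\log n)\bigr),&\theta=0.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $\theta<0$, then $M_r=\Theta(N^{1+1/\beta})$ with $1+1/\beta>\alpha_r$. Theorem~\ref{thm:moore}(b) with $\ell=1$ gives $\dst=O(1)$. If $\theta\ge0$, we use Theorem~\ref{thm:distance}. The claims follow from~\eqref{eq:PB}.

(2) Let each VN independently choose distinct CNs, uniformly in the positions given by its type. Then~\eqref{eq:first} applies. By the Chernoff bound, all CN degrees have the required values with probability $1-o(1)$. We treat three ranges of pattern sizes.

\emph{Small patterns.} If $\theta>0$, put $j_0=\eta w$. With probability at least $2/3$, no stall pattern is smaller than $j_0$. If $\theta=0$, put $j_0=\eta\log n/\log\log n$. For small $\eta$, \eqref{eq:first} gives $\sum_{j<j_0}E_j\le n^{1/2}$. With probability $1-o(1)$, we can then destroy all these patterns by shortening at most $n^{3/4}$ bits. This creates no new stall pattern and changes each CN degree by $o(n)$.

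\emph{Medium patterns.} Since $p\sum_{\ty}m_{\ty}=O(N)$, \eqref{eq:first} gives
\[
p^jE_j\le\bigl(C(j/N)^{\alpha_r-1}\bigr)^j.
\]
For a small constant $\gamma>0$, this bound decreases in $j$ for $j\le\gamma N$. As $j_0/N=n^{-\Omega(1)}$ and $j_0\to\infty$, its sum over $j_0\le j\le\gamma N$ is $\exp(-\Omega(j_0\log n))$.

\emph{Large patterns.} Run $L$ parallel iterations in which only CNs with at most $\Delta$ initial erasures may act. Let $R$ be the number of erasures that remain. Every erased stall pattern has size at most $R$.

Averaged over code and channel, the erased edges form a sparse inhomogeneous random hypergraph. It converges locally to the multi-type Poisson branching process underlying~\eqref{eq:DE}~\cite{bjr,hager,miao}. Without the cap $\Delta$, an erased VN of type $\ty$ therefore survives with limiting probability $\prod_{i\in\ty}x_i^{(L)}$. The effect of the cap on this probability vanishes as $\Delta\to\infty$. Since $c<c^\star$, we can fix $L$ and $\Delta$ with $\mathbb{E}R\le\gamma N/2$ for large $n$.

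Erasing one more VN changes $R$ by at most a constant $B=B(L,\Delta,\rmax)$. This is because the change propagates for $L$ steps, and only through CNs with at most $\Delta+1$ erasures. Now reveal the VNs one at a time, showing the CNs of a VN only if it is erased. The Doob martingale of $R$ has increments at most $2B$ and conditional variances at most $pB^2$. The variances sum to $O(N)$. Freedman's inequality~\cite{freedman} gives $\mathbb{P}(R>\gamma N)\le\exp(-\Omega(N))$.

Thus, averaged over the code, the probability that a stall pattern of size at least $j_0$ is erased is $\exp(-\Omega(j_0\log n))$. By Markov's inequality, a random code has at most four times this average with probability at least $3/4$. Some code therefore meets all the requirements.
\end{proof}

\subsection{Extended Staircase Codes}
PCs and terminated staircase-like codes with a fixed number of blocks have $\beta=1$. In this case,
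\[
\theta=\frac{(r-2)t-2}{(r-1)t-1}.
\]
Table~\ref{tab:theta} lists some values. We draw three conclusions for the extended staircase codes (ESCs) of~\cite{miao}, which mix the degrees 2 and 3.

\begin{table}[t]
\centering
\caption{Optimal floor exponent $\theta$ for block length $\Theta(n^2)$. The entry ``poly'' means that $\PB\ge n^{-O(1)}$ for every interleaver.}
\label{tab:theta}
\begin{tabular}{ccccc}
\toprule
smallest degree & $t=1$ & $t=2$ & $t=3$ & $t=4$\\
\midrule
$r=2$ & poly & poly & poly & poly\\
$r=3$ & poly & $0$ & $1/5$ & $2/7$\\
$r=4$ & $0$ & $2/5$ & $1/2$ & $6/11$\\
$r=5$ & $1/3$ & $4/7$ & $7/11$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

First, the smallest degree alone fixes $\theta$, whereas the threshold depends on the whole distribution. An ESC with any fixed positive fraction of degree 2 VNs has a polynomial floor for every interleaver. Theorem~\ref{thm:distance} also shows how many such VNs can be tolerated. For $t=3$, we have $w_3=\Theta(n^{1/5})$ and $w_2=N^3/M_2^2$. The exponent $1/5$ of the stall distance is thus retained if and only if $M_2\le n^{7/5+o(1)}$.

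Second, if all VNs have degree 3, the optimum depends qualitatively on $t$. For $t=1$, a polynomial floor is unavoidable. For $t=2$, the best block error probability below the threshold is $\exp(-(\log n)^{\Theta(1)})$. For $t\ge3$, it is a stretched exponential in $n$.

Third, a higher degree does not by itself give this behavior. By Example~\ref{ex:linear}, the cyclic-shift interleaver of the ESC has $\PB\ge p^{(t+1)^3}$ for all $n$. For degree 3 and $t\ge2$, a different interleaver with asymptotically the same connection tensors has a superpolynomially small floor at any fixed $c<c^\star$.

\section{Conclusion}
We determined the optimal stall distance and the optimal error floor exponent of irregular GPCs under miscorrection-free iterative decoding. The main tool is a Moore bound for subhypergraphs of prescribed minimum degree. The results are asymptotic. The constants are not optimized, and the interleavers that attain the bounds are random. Future work includes explicit interleavers with growing stall distance, the exact polynomial order of the floor when $\theta<0$, and decoders that miscorrect.

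\end{document}
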